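# The Lag Needed for Stable Filtering of Globally Perturbed Product and Linear State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lagged particle filter of Ruzayqat et al. restarts the filter $L$ steps in the past. Its bias is known to be controlled uniformly in the dimension $d$ when a fixed number $m$ of coordinates interact, and the lag guaranteed by that analysis is exponential in $m$. We let all $d$ coordinates interact. Consider a product of uniformly mixing models with contraction coefficient $\rho$, whose log-transition density and log-likelihood are perturbed by arbitrary functions of oscillation at most $B\ge1$. We prove that a lag of
$$\frac{\log d}{2\log(1/\rho)}+e^{CB}\log(2/\epsilon),\qquad C=C(\rho),$$
gives total variation bias at most $\epsilon$, for every restart law and every observation sequence. Examples show that the first term is sharp, including its constant, and that the second must be exponential in $B$. The first term disappears if one restarts from the predictor of the unperturbed model. For finite coordinate spaces, and perturbations that can be evaluated in linear time, this gives a particle filter whose cost per unit time is linear in $d$. We also obtain a dimension-free forgetting rate, in mean, for contractive linear-Gaussian models with an additional drift that is bounded in Euclidean norm.

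**Keywords:** Filtering, Lag Approximations, High-Dimensional Particle Filter, Hypercontractivity, Lower Bounds.

## 1 Introduction

Let $\{X_n\}_{n\ge0}$ be a Markov chain on a Polish space $\mathsf X$, with fixed initial state $x_0$ and transition density $f$. Given the chain, the observations $Y_n$ are independent with densities $g(X_n,\cdot)$. The smoothing density is
$$\pi_n(x_{1:n})\propto\prod_{k=1}^nf(x_{k-1},x_k)g(x_k,y_k),$$
and the filter $\pi_{(n)}$ is its last marginal. We are interested in states with a large number $d$ of coordinates.

Building on [2], Ruzayqat, Er-Raiy, Beskos, Crisan, Jasra and Kantas [16] proposed to restart the model $L$ steps before the present and to sample the resulting window by sequential Monte Carlo (SMC). Their theory covers models in which a block of $m$ coordinates interacts through bounded terms in $\log f$ and $\log g$, while the other coordinates are independent. For fixed $m$ they bound the bias of certain marginals by a quantity that is exponentially small in $L$. Their algorithm costs $\mathcal O(Nd^2)$ per unit time with $N$ particles, and they expect this to be a best case.

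The restriction on $m$ is essential to that argument. It applies the classical mixing estimate [6, Chapter 4] to the whole block. The resulting contraction factor is $1-e^{-\mathcal O(m)}$, so the guaranteed lag is exponential in $m$. One can do better by using the fact that the independent chains mix in $\mathcal O(\log m)$ steps. Over that many steps, however, the interaction changes the path density by a power of $m$, and the guaranteed lag is still polynomial in $m$.

Dimension-free forgetting is known in other settings. Rebeschini and van Handel [14] treat weak local interactions, in local norms. Whiteley [19] treats linear dynamics with log-concave likelihoods, in Wasserstein distance. These works permit interactions whose total size is of order $d$, which we do not, but they require locality and smallness, or convexity. The infinite-dimensional stability results of [18] are qualitative, and local Doeblin arguments [7] give constants that depend on $d$. The examples of [15] show that forgetting of the signal need not pass to the filter.

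This article determines what happens when the restriction on $m$ is removed. Its contributions are:

- **An upper bound on the lag.** For uniformly mixing product models with interactions of size $B$, a lag of $\log d/(2\log(1/\rho))+e^{CB}\log(2/\epsilon)$ controls the entire $d$-dimensional filter. No locality, convexity or smallness is required. A suitable restart removes the dependence on $d$.
- **Matching lower bounds.** They agree with the upper bound in the first term exactly, and in the second up to constants, including the constant in the exponent.
- **A semilinear analogue.** For contractive linear dynamics plus a measurable drift of bounded Euclidean norm, with linear-Gaussian observations generated by the model, the forgetting rate does not depend on $d$.
- **Linear cost.** For finite coordinate spaces and interactions computable in $\mathcal O(d)$ operations, mean square error (MSE) $\epsilon^2$ costs $\mathcal O(d\epsilon^{-2}\log^2(1/\epsilon))$ per unit time.

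The closest antecedent of the proof is a theorem of Gross [10], which builds on Aida [1]. It gives a dimension-free spectral gap when a symmetric diffusion satisfying a logarithmic Sobolev inequality is perturbed by a fixed potential. We follow its outline: positive and negative moment bounds, then a defective inequality, then a gap. A filter is time-inhomogeneous and non-reversible and has no ground state equation, so we obtain the moments from reverse hypercontractivity [13] instead. Related $L^p$ estimates for SMC appear in [8, 17]. They assume functional inequalities relative to the target laws, whereas here such inequalities have to be derived.

Section 2 describes the method, Section 3 states the upper bounds and Section 4 gives the lower bounds. The upper bounds are proved in the appendices.

**Notation.** Superscripts index coordinates. We write $\operatorname{osc}V=\sup V-\inf V$ and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. For $p\ne0$, $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. The maximal correlation $\operatorname{mc}(X,Z)$ is the norm of $\varphi\mapsto\mathbb E[\varphi(X)|Z]$ on centred square-integrable functions. It is symmetric, and it is submultiplicative along a Markov chain. Unless stated otherwise, $C$ depends only on $\rho$ and may increase from line to line.

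## 2 A Lagged Particle Filter

### 2.1 The Approximate Target Distributions

Fix $n>L\ge1$ and put $s=n-L+1$. Given a restart law $\mu$ on $\mathsf X$, the lagged target of [16] has window marginal
$$\widehat\pi_n(dx_{s:n})\propto\mu(dx_s)\,g(x_s,y_s)\prod_{k=s+1}^nf(x_{k-1},x_k)g(x_k,y_k)\,dx_k .$$
Its last marginal $\widehat\pi_{(n)}$ is the lagged filter. We set
$$\mathsf{Bias}=\|\widehat\pi_{(n)}-\pi_{(n)}\|_{\rm TV}.$$

Except in Section 3.3, we take $\mathsf X=E^d$, where the Polish space $E$ carries a finite dominating measure, and
$$f(x,z)=e^{\tilde f(x,z)}\prod_{j=1}^df_j(x^j,z^j),\qquad g(x,y)=e^{\tilde g(x,y)}\prod_{j=1}^dg_j(x^j,y).\tag{1}$$
The factors need not be normalised. Deleting $\tilde f$ and $\tilde g$ gives the *reference model*. Its predictor at time $s$ is the product $\eta_s=\bigotimes_j\eta_s^j$, where
$$\eta_1^j(b)\propto f_j(x_0^j,b),\qquad\eta_{k+1}^j(b)\propto\int\eta_k^j(a)g_j(a,y_k)f_j(a,b)\,da.$$

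### 2.2 Algorithm

We restart from $\mu=\eta_s$ and propose from the reference smoother, so that only the interactions enter the weights. This is a twisted particle filter in the sense of [11].

**Algorithm 1.** At each time $n>L$:

1. Update $\eta_s$. By one backward recursion per coordinate, compute the initial law and the transitions of the Markov chain $P$ obtained by deleting $\tilde f,\tilde g$ from $\widehat\pi_n$.
2. Draw $N$ independent particles from the time-$s$ marginal of $P$. Give them weights $e^{\tilde g(x_s,y_s)}$.
3. For $k=s+1,\dots,n$, resample multinomially and move each particle with the transition of $P$. Give it the weight $e^{\tilde f(x_{k-1},x_k)+\tilde g(x_k,y_k)}$.
4. Output the normalised weighted empirical measure $\widehat\pi^N_{(n)}$ of the time-$n$ particles.

## 3 Theoretical Results

### 3.1 Globally Interacting Targets

For a function $V$ of $d$ arguments, let $\operatorname{osc}_jV$ be its largest change when only the $j$th argument is altered. For a function of $(x,z)$, the $j$th argument is the pair $(x^j,z^j)$. We say that $V$ has *size at most $B$* if
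$$V=V'+V'',\qquad\operatorname{osc}V'\le B,\qquad\sum_j(\operatorname{osc}_jV'')^2\le B.$$

**Assumption 3.1.** The model has the form (1). Each $\log f_j$ and $\log g_j(\cdot,y)$ is bounded, with no uniformity required. For some $\rho\in(0,1)$ and $B\ge1$:

i) for all $j$ and $a,a',b,b'\in E$,
$$f_j(a,b)f_j(a',b')\le\Big(\frac{1+\rho}{1-\rho}\Big)^2f_j(a,b')f_j(a',b);$$

ii) $\tilde f$ and every $\tilde g(\cdot,y)$ have size at most $B$.

**Remark 3.1.** Assumption 3.1 and (A3) of [16], with bound $C_0$, imply our assumption with $\rho=\tanh C_0$ and $B=\max(1,2C_0)$, for every $m\le d$. The term $V''$ allows more. For bounded $E\subset\mathbb R$, observing $d^{-1/2}\sum_jx^j$ in Laplace noise gives a log-likelihood of bounded size, although its oscillation is of order $\sqrt d$.

### 3.2 Error Analysis for the Lagged Distribution

Define
$$\tau(D)=\frac{\log\max(D,1)}{2\log(1/\rho)}.$$

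**Proposition 3.1.** *Under Assumption 3.1 there is $C=C(\rho)$ such that, with $\kappa=e^{-CB}$, the following hold for all $d$ and $n>L\ge1$.*

*i) Let $\mu\propto e^{\tilde\mu}\prod_j\mu_j$, where $\tilde\mu$ has size at most $B$. Put $D=\sum_j(\operatorname{osc}\log(\mu_j/\eta_s^j))^2$. For every $y_{1:n}$,*
$$\mathsf{Bias}\le2e^{-\kappa(L-\tau(D))}.$$
*In particular, $\mathsf{Bias}\le2e^{-\kappa L}$ when $\mu=\eta_s$.*

*ii) For every restart law $\mu$ and every $y_{1:n}$,*
$$\mathsf{Bias}\le2e^{-\kappa(L-\tau(d))}.$$

*iii) Let $\mu$ be the unconditional law of $X_s$, and let the data come from the model. For every bounded $\varphi:\mathsf X\to\mathbb R$,*
$$\mathbb E\big|\widehat\pi_{(n)}(\varphi)-\pi_{(n)}(\varphi)\big|^2\le2e^{-\kappa L}\operatorname{Var}\varphi(X_n).$$

*Proof.* See Appendix B. ∎

### 3.3 Semilinear Models

The method does not need a product structure. Consider the following subclass of the additive-noise models in [16, Section 4]:
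$$X_k=AX_{k-1}+h(X_{k-1})+W_k,\qquad Y_k=HX_k+W'_k.\tag{2}$$
Here $X_k\in\mathbb R^d$, and the noises $W_k\sim\mathcal N(0,I)$ and $W'_k\sim\mathcal N(0,R)$ are independent, with $R$ positive definite.

**Proposition 3.2.** *Suppose that $A$ has operator norm at most $\rho\in(0,1)$, and that $h$ is measurable with $|h(x)|^2\le B$ for all $x$, where $|\cdot|$ is the Euclidean norm and $B\ge1$. Let the data come from (2). Let $\mu=f(\hat x,\cdot)$, where $\hat x$ is any function of $Y_{1:s-1}$. Then*
$$\mathbb E\,\mathsf{Bias}\le2\exp\Big\{-e^{-CB}\Big(L-C\log\big(2+\mathbb E|X_{s-1}-\hat x|\big)\Big)\Big\},$$
*where $C=C(\rho)$ does not depend on $d$, $H$ or $R$.*

*Proof.* See Appendix C. ∎

The estimate $\hat x$ could, for instance, be the mean of an ensemble Kalman filter.

### 3.4 Total Error of the Particle Filter

**Proposition 3.3.** *Under Assumption 3.1, with $\mu=\eta_s$, for all $d,N,y_{1:n}$ and measurable $\varphi:\mathsf X\to[0,1]$,*
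$$\mathbb E\big|\widehat\pi^N_{(n)}(\varphi)-\widehat\pi_{(n)}(\varphi)\big|^2\le e^{CB}L/N.$$

*Proof.* See Appendix D. ∎

By Proposition 3.1 i), the MSE relative to $\pi_{(n)}(\varphi)$ is at most $2e^{CB}L/N+8e^{-2\kappa L}$. This is at most $\epsilon^2$ for
$$L=\lceil\kappa^{-1}\log(4/\epsilon)\rceil,\qquad N=\lceil4e^{CB}L\epsilon^{-2}\rceil.$$
The bound holds at every finite $d$, uniformly in $n$, and $\varphi$ may depend on all coordinates.

Suppose that $E$ is finite and that $\tilde f,\tilde g$ can be evaluated in $\mathcal O(d)$ operations. For fixed $\rho$, $B$ and $|E|$, the cost per unit time is then $\mathcal O(NLd)=\mathcal O(d\epsilon^{-2}\log^2(1/\epsilon))$. In this case the quadratic cost of [16] can be avoided, even with $m=d$.

## 4 Lower Bounds

In both examples $E=\{-1,1\}$. A *symmetric coordinate* is one with $f_j(a,b)=(1+\rho ab)/2$, which satisfies Assumption 3.1 i).

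### 4.1 Dependence on the Dimension and the Accuracy

**Proposition 4.1.** *Let $\rho\in(0,1)$, $B\ge2$ and $36\le D\le d-1$. There is a model satisfying Assumption 3.1 with the following property. For each $L$ and all large $n$, there are observations and a product restart with this value of $D$ for which*
$$\mathsf{Bias}\ge c\exp\{-3e^{-B}(L-\tau(D))_+\},\qquad c=c(\rho)>0.$$
*The bound holds already for the marginal of the first coordinate.*

*Proof.* Let coordinates $2,\dots,d$ be symmetric, and set $\sigma(x)=\operatorname{sgn}\sum_{j\ge2}x^j$. With $\lambda=1-2e^{-B}$, take $f_1=1/2$, $g_j=1$ and
$$e^{\tilde f(x,z)}=1+\lambda x^1z^1,\qquad g(x,y)=\tfrac13\big(1+\tfrac12yx^1\sigma(x)\big),\quad y\in\{-1,0,1\}.$$
Both interactions have oscillation at most $B$.

Let $\mu_1=\eta_s^1$, which is uniform. For $j\ge2$ let $\mu_j(a)\propto\eta_s^j(a)e^{\delta a/2}$, where $\delta=\sqrt{D/(d-1)}\le1$. Put $\ell=\min\{L-1,\lfloor\tau(D/36)\rfloor\}$ and $t=s+\ell$. Take $y_t=1$ and all other observations equal to zero.

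For the unconditioned chain started from $\mu$, the first coordinate is independent of the others and has uniform marginals. Its correlation between times $t$ and $n$ is $\lambda^{n-t}$. Hence
$$\widehat\pi_{(n)}(x^1)=\tfrac12\lambda^{n-t}\,\mathbb E_\mu\sigma(X_t).$$

Let $n\to\infty$ with $L$ fixed. The true law of $X_s$ tends to the uniform law, so the same calculation gives $\pi_{(n)}(x^1)\to0$. Under $\mu$, the variables $X_t^j$, $j\ge2$, are independent. Their means tend to $a=\rho^\ell\tanh(\delta/2)\ge\rho^\ell\delta/3$, and $(d-1)a^2\ge4$. Hoeffding's inequality gives $\lim\mathbb E_\mu\sigma(X_t)\ge1-2e^{-2}>2/3$.

Thus $\mathsf{Bias}\ge\lambda^{n-t}/6$ for large $n$. Finally, $n-t\le(L-\tau(D))_++\tau(36)$ and $\lambda\ge\exp(-3e^{-B})\ge e^{-1}$. ∎

For $\epsilon<c$, the worst-case lag needed for bias $\epsilon$ therefore lies, up to rounding, between
$$\tau(D)+\tfrac13e^B\log(c/\epsilon)\qquad\text{and}\qquad\tau(D)+e^{CB}\log(2/\epsilon).$$
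Taking $D=d-1$ shows that the term $\tau(d)$ in Proposition 3.1 ii) is sharp.

**Remark 4.1.** The logarithmic term does not rely on unusual data. Take $g$ constant and $e^{\tilde f(x,z)}=1+z^1\sigma(x)/2$. With the same restart, $\widehat\pi_{(n)}(x^1)=\mathbb E_\mu\sigma(X_{n-1})/2$. Hence $\mathsf{Bias}\ge1/6$ for $2\le L\le\tau(D/36)+2$ and large $n$.

### 4.2 Dependence on the Size of the Interaction

The exponential dependence on $B$ persists for typical data and independent dynamics. The example uses an unobservable global sign, a mechanism that also underlies [15].

**Proposition 4.2.** *Fix $\rho\in(0,1)$. For all sufficiently large $B$ and all $d\ge B$, there is a model satisfying Assumption 3.1, with $\tilde f=0$, such that the following holds. If $n=2\lfloor e^{\rho^2B/8}\rfloor$, $L\le n/2$, $\mu$ is non-random and the data come from the model, then $\mathbb E\,\mathsf{Bias}\ge1/4$.*

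*Proof.* Let all coordinates be symmetric, and let $k$ be the largest odd integer not exceeding $B/2$. Independently at each time, let $\tilde X_t=X_t^{1:k}$ with probability $1-2^{-k}$. Otherwise, let $\tilde X_t$ be an independent uniform point of $E^k$. We observe the unordered pair $Y_t=\{\tilde X_t,-\tilde X_t\}$. Then $4^{-k}\le g\le1$, so $\operatorname{osc}\log g\le B$.

Set $Z_0=x_0^{1:k}$, and let $Z_t$ be the member of $Y_t$ that has positive inner product with $Z_{t-1}$. Then $Z_n=X_n^{1:k}$ unless, at some step, a uniform point was used or $\langle X_{t-1}^{1:k},X_t^{1:k}\rangle<0$. By Hoeffding's inequality, this has probability at most $q=2^{-k}+e^{-k\rho^2/2}$ per step. Note that $nq\to0$ as $B\to\infty$. With $M=\pi_{(n)}(x^1)$, Cauchy–Schwarz gives
$$\mathbb E[MX_n^1]=\mathbb EM^2\ge(\mathbb E[MZ_n^1])^2=(\mathbb E[X_n^1Z_n^1])^2\ge(1-2nq)^2.$$

The lagged mean $\widehat M=\widehat\pi_{(n)}(x^1)$ is a function of $Y_{s:n}$. If $X_s^{1:k}$ were uniform, sign symmetry would give $\mathbb E[\widehat MX_n^1]=0$. Its actual law is within $k\rho^s/2$ of uniform in total variation, so $\mathbb E[\widehat MX_n^1]\le k\rho^s$. Therefore
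$$2\,\mathbb E\,\mathsf{Bias}\ge\mathbb E|M-\widehat M|\ge(1-2nq)^2-k\rho^{n/2}.$$
The right side tends to $1$ as $B\to\infty$. ∎

## 5 Discussion

Under the boundedness assumptions of [16], the number of interacting coordinates need not be fixed. It affects the lag only through an additive logarithm, and a suitable restart removes even that. The quantity that limits the approach is the size $B$ of the interaction, for which the worst-case lag is exponential.

Some limitations remain. We have not identified the best constant in $e^{CB}$. Unlike [16, Proposition 3.2], our bias bounds have no factor that vanishes when $\mu$ is the exact predictor. The cost statement concerns Algorithm 1 with finite $E$, and we have not analysed the tempered sampler of [16] with $m=d$. The lower bounds concern the class in Assumption 3.1 only. Finally, Theorem A.1 applies to any reference chain satisfying (H1), and it would be useful to verify that condition for the locally interacting models of [14].

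## Appendix A: Technical Results

Let $P$ be the law of a Markov chain $X_0,\dots,X_n$, and let $V_k=V_k(X_{k-1},X_k)$ for $1\le k\le n$. Put $P^V\propto\exp(\sum_kV_k)P$, which is again Markov. We write $\mathbb E^V$, $\|\cdot\|_{p,V}$ and $\operatorname{mc}_V$ for quantities under $P^V$. Unmarked quantities refer to $P$.

**(H1)** For $0\le k<k+r\le n$ and non-negative $\varphi=\varphi(X_k)$, $\psi=\psi(X_{k+r})$,
$$\|\varphi\|_{1-\rho^r}\|\psi\|_{1-\rho^r}\le\mathbb E[\varphi\psi]\le\|\varphi\|_{1+\rho^r}\|\psi\|_{1+\rho^r}.$$

**(H2)** There are constants $c_k$ and $B_k\ge1$ with $\log\mathbb Ee^{\lambda(V_k-c_k)}\le B_k(1+\lambda^2)$ for all $\lambda\in\mathbb R$.

The symbol $K_k$ stands for a quantity of the form
$$\exp\Big(C\sum_{l=1}^n\theta^{|k-l|}B_l\Big).$$
Here $C<\infty$ and $\theta<1$ depend only on $\rho$ and on the Lebesgue exponents involved, and both may increase between occurrences. Shifting $k$ by a bounded amount preserves this form.

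**Theorem A.1.** *Assume (H1) and (H2).*

*i) Let $w_k$ be the density of the law of $X_k$ under $P^V$ relative to its law under $P$. Then $\|w_k\|_p+\|1/w_k\|_p\le K_k$ for each $p\ge1$.*

*ii) There is $r=r(\rho)$ such that, for $k\le n-r$ and non-negative $\varphi(X_k)$, $\psi(X_{k+r})$,*
$$K_k^{-1}\|\varphi\|_{1/2,V}\|\psi\|_{1/2,V}\le\mathbb E^V[\varphi\psi]\le K_k\|\varphi\|_{4/3,V}\|\psi\|_{4/3,V}.$$

*iii) For the same $r$ and $k$, $\operatorname{mc}_V(X_k,X_{k+r})\le1-1/K_k$.*

*Proof.* We may take $c_k=0$. Define
$$S_{k,l}=\sum_{i=k+1}^lV_i,\qquad u_k=\mathbb E[e^{S_{0,k}}|X_k],\qquad v_{k,l}=\mathbb E[e^{S_{k,l}}|X_k].$$
By Hölder's inequality,
$$\log\mathbb Ee^{\lambda S_{k,k+r}}\le(1+r^2\lambda^2)\,r^{-1}\sum_{i=k+1}^{k+r}B_i.\tag{3}$$
By Jensen's inequality, $u_k$ and $v_{k,l}$ therefore have finite moments of all real orders.

For $U>0$ and $p\ge1$, put $\Delta_p(U)=\log(\|U\|_p/\|U\|_{-p})$. Call $U$ *tame at $k$* if $\Delta_p(U)\le\log K_k$ for every $p\ge1$. In that case $\|U\|_p/\mathbb EU\in[K_k^{-1},K_k]$ for every $p\ne0$. Since $\Delta_p(UU')\le\Delta_{2p}(U)+\Delta_{2p}(U')$, a product of boundedly many tame variables is tame. Conditional expectation does not increase $\Delta_p$.

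*Step 1: one block.* Given $a\in(0,1/2]$, choose $r$ with $\rho^r\le a/3$. We claim that
$$M_k^{-1}\|\varphi\|_{1-a}\|\psi\|_{1-a}\le\mathbb E[\varphi e^{S_{k,k+r}}\psi]\le M_k\|\varphi\|_{1+a}\|\psi\|_{1+a},\tag{4}$$
where $\log M_k=C(\rho,a)\sum_{i=k+1}^{k+r}B_i$.

Take $b=1+a/3$. Hölder's inequality and (H1), applied to $\varphi^b$ and $\psi^b$, bound the middle term above by
$$\|e^{S_{k,k+r}}\|_{b/(b-1)}\|\varphi\psi\|_b\le\|e^{S_{k,k+r}}\|_{b/(b-1)}\|\varphi\|_{b^2}\|\psi\|_{b^2}.$$
For $b=1-a/3$, the reverse Hölder inequality and the lower half of (H1) give the same expressions as lower bounds. Now use (3), together with $(1+a/3)^2\le1+a$ and $(1-a/3)^2\ge1-a$.

*Step 2: $u_k$ and $v_{k,l}$ are tame at $k$.* It suffices to treat $p\ge4$. Use (4) with $a=1/(p+1)$ and $\varphi=u_k$. By the Markov property, the middle term is $\mathbb E[u_{k+r}\psi]$. Choose $\psi=u_{k+r}^{p-1}$ in the upper bound and $\psi=u_{k+r}^{-p-1}$ in the lower bound. Since $1+a\le p/(p-1)$ and $1-a=p/(p+1)$, this gives
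$$\|u_{k+r}\|_p\le M_k\|u_k\|_2,\qquad\|u_{k+r}\|_{-p}\ge M_k^{-1}\|u_k\|_{1/2}.$$
Interpolation gives $\|u\|_2\le\|u\|_4^{6/7}\|u\|_{1/2}^{1/7}$. Consequently
$$\Delta_p(u_{k+r})\le2\log M_k+\tfrac67\log\frac{\|u_k\|_4}{\|u_k\|_{1/2}}\le2\log M_k+\tfrac67\Delta_p(u_k).$$
For $k<r$, (3) bounds $\Delta_p(u_k)$ by a constant times $B_1+\dots+B_k$. Iterating the last display shows that $u_k$ is tame at $k$.

The hypotheses are preserved under restriction and time reversal, so $v_{k,l}$ is also tame at $k$, uniformly in $l$. Since $w_k\propto u_kv_{k,n}$ has mean one, i) follows.

*Step 3: proof of ii).* Fix $r$ from Step 1 with $a=1/4$. Let $\bar u$ and $\bar v$ be $u_k$ and $v_{k+r,n}$, normalised to have mean one. Then
$$\mathbb E^V[\varphi\psi]=\frac{\mathbb E[(\varphi\bar u)e^{S_{k,k+r}}(\psi\bar v)]}{\mathbb E[\bar ue^{S_{k,k+r}}\bar v]}.$$
By (4) and Step 2, the denominator lies in $[K_k^{-1},K_k]$. Note that $\|\varphi\|_{q,V}=\|\varphi w_k^{1/q}\|_q$. Hölder's inequality and Step 2 therefore give
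$$\|\varphi\bar u\|_{5/4}\le\|\varphi\|_{4/3,V}\|\bar uw_k^{-3/4}\|_{20}\le K_k\|\varphi\|_{4/3,V},$$
$$\|\varphi\|_{1/2,V}\le\|\varphi\bar u\|_{3/4}\|w_k^2/\bar u\|_{3/2}\le K_k\|\varphi\bar u\|_{3/4}.$$
The same bounds hold for $\psi\bar v$. Applying (4) to the numerator proves ii).

*Step 4: proof of iii).* In this step all norms and expectations are under $P^V$, and $M\ge1$ is the constant in ii). Let $\varphi(X_k)$ be centred with $\|\varphi\|_2=1$, and put $\psi=\mathbb E[\varphi|X_{k+r}]$. It suffices to bound $1-\|\psi\|_2^2$ from below, and we may assume $\|\psi\|_2^2\ge1/2$.

By ii) and duality, $\|\psi\|_4\le M$. Hence
$$\|\varphi\|_1\ge\|\psi\|_1\ge\|\psi\|_2^3/\|\psi\|_4^2\ge1/(3M^2).$$
Both functions are centred, so $\mathbb E\varphi_+$ and $\mathbb E\psi_-$ are at least $1/(6M^2)$. If $F\ge0$ and $\|F\|_2\le1$, interpolation gives $\|F\|_{1/2}\ge\|F\|_1^3$. The lower bound in ii) now yields
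$$1-\|\psi\|_2^2=\mathbb E(\varphi-\psi)^2\ge4\,\mathbb E[\varphi_+\psi_-]\ge4M^{-1}(6M^2)^{-6}.$$
This proves iii). ∎

The next lemma verifies (H1) for product models. The use of Birkhoff's coefficient to compute $L^p\to L^q$ norms by iteration is due to Gautier, Hein and Tudisco [9]. The same iteration gives the reverse inequality.

**Lemma A.1.** *Under Assumption 3.1 i), every smoothing law of the reference model, on any time window and with a product initial law, satisfies (H1).*

*Proof.* In coordinate $j$, two consecutive states have a joint law of the form $\alpha(da)f_j(a,b)\beta(db)$. Birkhoff's theorem [3] states that, under our cross-ratio bound, both conditional expectation operators of such a pair contract $\operatorname{osc}\log$ by the factor $\rho$. For states $X,Z$ that are $r$ steps apart, the factor is $\rho^r$.

Fix $p>0$ with $|p-1|>\rho^r$. For $\varphi,\psi$ bounded away from $0$ and $\infty$, put
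$$J(\varphi,\psi)=\frac{\mathbb E[\varphi(X)\psi(Z)]}{\|\varphi\|_p\|\psi\|_p}.$$
Replace $\psi$ by $\mathbb E[\varphi|Z]^{1/(p-1)}$. This is the equality case of Hölder's inequality if $p>1$, and of its reverse if $p<1$. So $J$ does not decrease in the first case and does not increase in the second. The new function satisfies
$$\operatorname{osc}\log\psi\le\rho^r|p-1|^{-1}\operatorname{osc}\log\varphi.$$
Make this replacement alternately for $\psi$ and $\varphi$. Both oscillations tend to zero, so $J\to1$. Thus the original value of $J$ is at most $1$ if $p>1$, and at least $1$ if $p<1$.

Letting $|p-1|\downarrow\rho^r$ and using truncation gives (H1) for one coordinate. Both inequalities pass to independent products: condition on the other coordinates, apply the inequality in one coordinate, and use induction and Fubini's theorem. ∎

We also need to compare two perturbed chains. Suppose that $P^V$ and $\widehat P^{\widehat V}$ have the same transitions after time $t$. Let $w_t,\hat w_t$ be as in Theorem A.1, and let $\ell_t$ be the density of the law of $X_t$ under $\widehat P$ relative to its law under $P$. The relative density of the perturbed laws at time $t$ is $\hat w_t\ell_t/w_t$. By Cauchy–Schwarz, their time-$n$ marginals differ in total variation by at most $\operatorname{mc}_V(X_t,X_n)\,\mathbb E[\hat w_t^2\ell_t^2/w_t]^{1/2}$. By Hölder's inequality, this is at most
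$$\operatorname{mc}_V(X_t,X_n)\Big(\widehat{\mathbb E}[\hat w_t^6]\;\mathbb E[\ell_t^5]\;\mathbb E[w_t^{-3}]\Big)^{1/6}.\tag{5}$$

Finally, prefactors can be absorbed into rates. For $a\in[0,1]$, $z\in\mathbb R$ and $C,B\ge1$,
$$a\le e^{CB}\exp(-e^{-CB}z)\quad\Longrightarrow\quad a\le2\exp(-e^{-C'B}z),\tag{6}$$
where $C'$ depends only on $C$. This is trivial for $z\le0$. Otherwise use $a\le a^\gamma$ with $\gamma=(\log2)/(CB)$.

## Appendix B: Proof of Proposition 3.1

Let $P$ be the reference smoothing law on times $0,\dots,n$. Set $V_k=\tilde f(X_{k-1},X_k)+\tilde g(X_k,y_k)$, so that $\pi_n=P^V$.

Under a product measure, the bounded differences inequality [12] gives, for any $V$ of size at most $B$,
$$\log\mathbb Ee^{\lambda(V-\mathbb EV)}\le B|\lambda|+B\lambda^2/8\le B(1+\lambda^2).$$
Each $V_k$ has size at most $4B$, and the pairs $(X_{k-1}^j,X_k^j)$ are independent over $j$ under $P$. Thus (H2) holds with $B_k=4B$. Lemma A.1 gives (H1), so Theorem A.1 applies with $K_k\le e^{CB}$. In particular,
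$$\operatorname{mc}_V(X_t,X_n)\le(1-e^{-CB})^{\lfloor(n-t)/r\rfloor}.\tag{7}$$

**i)** We may assume $D<\infty$. Let $\widehat P$ be the reference law on the window, restarted from $\prod_j\mu_j$, with a constant state added at time $s-1$. Set $\widehat V_s=\tilde\mu+\tilde g(\cdot,y_s)$, and $\widehat V_k=V_k$ for $k>s$. Then $\widehat\pi_n=\widehat P^{\widehat V}$. This chain also satisfies Theorem A.1, and it has the same transitions as $\pi_n$ after time $s$.

Put $t=s+\lceil\tau(D)\rceil$ and suppose that $t\le n$. Then $\ell_t=\prod_j\ell^j_t$, where
$$\ell_t^j\propto\mathbb E\big[(\mu_j/\eta_s^j)(X_s^j)\,\big|\,X_t^j\big],\qquad\mathbb E\ell_t^j=1.$$
Birkhoff contraction gives $\sum_j(\operatorname{osc}\log\ell_t^j)^2\le\rho^{2(t-s)}D\le1$. Since $\mathbb E\log\ell_t^j\le0$, Hoeffding's lemma yields $\mathbb E\ell_t^5\le e^{25/8}$.

As $n-t\ge L-\tau(D)-2$, the bounds (5) and (7) give
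$$\mathsf{Bias}\le e^{CB}\exp\{-e^{-CB}(L-\tau(D))\}.\tag{8}$$
If $t>n$, then $L-\tau(D)<2$ and (8) is trivial. Apply (6).

**ii)** The case $L=1$ is trivial once $\kappa\le\log2$. For $L\ge2$, conditioning on $X_s=x$ shows that $\widehat\pi_{(n)}$ is a mixture of lagged filters with lag $L-1$ and restarts $f(x,\cdot)$. These restarts have the form in i). Integrating the inequality in Assumption 3.1 i) over $a'$ gives
$$\operatorname{osc}\log\frac{f_j(x^j,\cdot)}{\eta_{s+1}^j}\le2\log\frac{1+\rho}{1-\rho}.$$
Hence $\tau(D)\le\tau(d)+C$, uniformly in $x$. Apply (8), convexity and (6).

**iii)** Here $\widehat\pi_n$ is the conditional law of $X_{s:n}$ given $Y_{s:n}$. It is a marginal of the smoothing law in which the likelihood factors before time $s$ are omitted, so (7) applies to it.

Put $F=\mathbb E[\varphi(X_n)|X_s,Y_{s:n}]$. The Markov property gives $\pi_{(n)}(\varphi)=\mathbb E[F|Y_{1:n}]$, while $\widehat\pi_{(n)}(\varphi)=\mathbb E[F|Y_{s:n}]$. By Jensen's inequality and (7), their mean square difference is at most
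$$\mathbb E\operatorname{Var}(F|Y_{s:n})\le(1-e^{-CB})^{2\lfloor(L-1)/r\rfloor}\operatorname{Var}\varphi(X_n).$$
Apply (6). ∎

## Appendix C: Proof of Proposition 3.2

We use Theorem 1 of Chen, Dafnis and Paouris [5]. Let $(\zeta_1,\dots,\zeta_q)$ be jointly Gaussian vectors with covariance $T$, and let $T_0$ be the block diagonal part of $T$. For $p>0$ and non-negative $F_i$,
$$T\preceq pT_0\quad\Longrightarrow\quad\mathbb E\prod_iF_i(\zeta_i)\le\prod_i\|F_i(\zeta_i)\|_p.\tag{9}$$
The reverse inequality holds if $T\succeq pT_0$.

Let $\pi^x$ be the law of $X_n$ given $X_{s-1}=x$ and $Y_{s:n}$. Then $\widehat\pi_{(n)}=\pi^{\hat x}$ and $\pi_{(n)}=\mathbb E[\pi^{X_{s-1}}|Y_{1:n}]$. Thus
$$\mathbb E\,\mathsf{Bias}\le\mathbb E\|\pi^{X_{s-1}}-\pi^{\hat x}\|_{\rm TV}.$$
Condition on $X_{s-1}=x$ and $Y_{1:s-1}$. Relabel the times as $0,\dots,L$, and put $e_0=\hat x-x$.

Let $Q$ be the joint law of states and observations under (2), started from $x$. Let $P$ be the same law with $h=0$. In this appendix $W_k$ denotes $X_k-AX_{k-1}$. Then
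$$\frac{dQ}{dP}=\exp\sum_kV_k,\qquad V_k=\langle h(X_{k-1}),W_k\rangle-\tfrac12|h(X_{k-1})|^2.$$
Let $P_y$ and $\widehat P_y$ be the smoothing laws of the linear model started from $x$ and $\hat x$. The laws $\pi^x$ and $\pi^{\hat x}$ are the last marginals of $P_y^V$ and $\widehat P_y^V$.

*Step 1: the linear model.* Let $X_0$ be either fixed or standard Gaussian. All state covariances, conditional or not, are at most $(1-\rho^2)^{-1}I$. Given $y_{1:k}$, the largest squared canonical correlation of $X_k$ and $X_{k+1}$ is
$$\max_{|v|=1}\frac{\operatorname{Var}\langle v,AX_k\rangle}{\operatorname{Var}\langle v,AX_k\rangle+1}\le\rho^2.$$
Conditioning on later observations preserves the law of $X_k$ given $X_{k+1}$ and decreases the covariance of $X_{k+1}$. It therefore cannot increase this correlation. By the Markov property, the canonical correlations at lag $r$ are at most $\rho^r$. Hence (9) and its reverse give (H1) for $P_y$ and $\widehat P_y$.

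The law $\widehat P_y$ is the translate of $P_y$ by a sequence $e_k=\Phi_ke_0$ that does not depend on $y$. To bound it, take $X_0$ standard Gaussian and set $\Gamma_k=\operatorname{Cov}(X_k|Y_{1:L})$. Then
$$\Phi_k\Gamma_0\Phi_k^T\preceq\rho^{2k}\Gamma_k,\qquad\Gamma_0\succeq\operatorname{Cov}(X_0|X_1)=(I+A^TA)^{-1}\succeq I/2.$$
Thus $|\Gamma_k^{-1/2}e_k|^2\le2\rho^{2k}|e_0|^2$. For $k\ge1$, the covariance of $X_k$ under $P_y$ is $\Sigma_k=\Gamma_k-\Phi_k\Gamma_0\Phi_k^T\succeq(1-\rho^2)\Gamma_k$. It follows that
$$|e_k|\le C\rho^k|e_0|,\qquad\log\mathbb E_y\ell_k^5=10|\Sigma_k^{-1/2}e_k|^2\le C\rho^{2k}|e_0|^2.\tag{10}$$

*Step 2: (H2) for typical data.* Put $p=2+2(1-\rho)^{-2}$ and $\alpha=1/(8p)$. Define
$$U_k=B^{-1/2}\langle h(X_{k-1}),W_k\rangle,\qquad\widehat U_k=B^{-1/2}\langle h(X_{k-1}+e_{k-1}),W_k\rangle,$$
$$\beta_k(y)=\log\mathbb E_y\exp\{\alpha(U_k^2+\widehat U_k^2)\}\ge0.$$
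Under $P_y$, $V_k$ differs from $\sqrt BU_k$ by at most $B/2$. After translation by $(e_k)$, it differs from $\sqrt B\widehat U_k$ by at most $B/2+C\sqrt B\rho^k|e_0|$. Since $\lambda\sqrt BU\le\alpha U^2+B\lambda^2/(4\alpha)$, both $P_y$ and $\widehat P_y$ satisfy (H2) with
$$B_k=CB(1+\rho^k|e_0|)+\beta_k(y).$$

Let $\zeta_1=W_1$, and $\zeta_k=(X_{k-1},W_k)$ for $k\ge2$. Under $P$ we have $\operatorname{Cov}\zeta_k\succeq I$ and $\operatorname{Cov}\zeta_{1:L}\preceq(p/2)I$. Given $Y=Y_{1:L}$, draw $\tilde\zeta_k$ from the conditional law of $\zeta_k$, independently over $k$. The $\tilde\zeta_k$ are jointly Gaussian and have the same marginals as the $\zeta_k$. Their joint covariance is
$$\operatorname{Cov}\big(\mathbb E[\zeta_{1:L}|Y]\big)+\operatorname{diag}_k\operatorname{Cov}(\zeta_k|Y)\preceq pI.$$
So (9) applies to them, and gives
$$\mathbb E_Pe^{\sum_k\beta_k(Y)}\le\prod_k\Big(\mathbb E_Pe^{(U_k^2+\widehat U_k^2)/8}\Big)^{1/p}\le2^{L/(2p)}\le e^L.$$
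For the second inequality we used Cauchy–Schwarz and the fact that, given $X_{k-1}$, both $U_k$ and $\widehat U_k$ are centred Gaussian with variance at most one.

Also $\mathbb E_P(dQ/dP)^2\le e^{BL}$. Markov's inequality and Cauchy–Schwarz now give
$$Q\Big(\sum_k\beta_k>(B+3)L\Big)\le e^{-L}.\tag{11}$$

*Step 3: conclusion.* Fix $y$ outside the event in (11). Increasing $\theta$ so that $\theta>\rho$, we have
$$\log K_k\le CB(1+\theta^k|e_0|)+Cb_k,\qquad b_k=\sum_l\theta^{|k-l|}\beta_l,\qquad\sum_kb_k\le CBL.$$
Suppose $L\ge C_1\log(2+|e_0|)$, with $C_1=C_1(\rho)$ so large that $L\ge8r$ and $\theta^{L/4}|e_0|\le1$. By averaging, some $t\in[L/4,L/2]$ has $K_t\le e^{CB}$. At least $L/(4r)$ consecutive blocks of length $r$ fit between $t$ and $L$. At least half of them start at an index $k$ with $K_k\le e^{CB}$.

Theorem A.1, (5) and (10) give
$$\|\pi^x-\pi^{\hat x}\|_{\rm TV}\le e^{CB}(1-e^{-CB})^{L/(8r)}.$$
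Adding (11) and using (6), we obtain
$$\mathbb E_Q\|\pi^x-\pi^{\hat x}\|_{\rm TV}\le2\exp\{-e^{-CB}(L-C\log(2+|e_0|))\}.$$
Taking $C\ge C_1$ makes this trivially true for smaller $L$. Since $Ce^{-CB}\le1$, the right side is concave in $|e_0|$. Jensen's inequality completes the proof. ∎

## Appendix D: Proof of Proposition 3.3

Relabel the window as $1,\dots,L$, with a constant state at time $0$. Let $G_k=e^{V_k}$ be the weights, viewed as functions of $\xi_k=(X_{k-1},X_k)$. As in Appendix B, Theorem A.1 applies to $\widehat\pi_n=P^V$. We write $K$ for constants of the form $e^{CB}$. Put $Z_b=\mathbb E\prod_{k\le b}G_k$, with $Z_0=1$.

Let $\gamma^N(\varphi)$ be $\widehat\pi^N_{(n)}(\varphi)$ multiplied by the product of the $L$ average weights. It is unbiased for $Z_L\widehat\pi_{(n)}(\varphi)$ [6]. The second moment identity of Cérou, Del Moral and Guyader [4] reads
$$\mathbb E[\gamma^N(\varphi)^2]=\sum_{I\subseteq\{1,\dots,L\}}N^{-|I|}(1-1/N)^{L-|I|}\,\Gamma_I(\varphi),$$
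$$\Gamma_I(\varphi)=\mathbb E\Big[\varphi(X_L)\varphi(X'_L)\prod_kG_k(\xi_k)G_k(\xi'_k)\Big].$$
Here $X$ has law $P$. The second chain is set to $\xi'_k=\xi_k$ for $k\in I$, and otherwise makes an independent $P$-transition. The identity follows by conditioning on successive generations, since within a generation the particles are conditionally i.i.d.

Let $I=\{i_1<\dots<i_q\}$ be non-empty and put $i_{q+1}=L+1$. Integrating out the second chain gives
$$\Gamma_I(\varphi)\le\Gamma_I(1)=Z_{i_1-1}Z_L\,\mathbb E^V\prod_{l=1}^qF_l,\qquad F_l=G_{i_l}\,v_{i_l,\,i_{l+1}-1}.$$
By Step 2 of Theorem A.1, $F_l$ and $u_{i_l-1}$ are tame. Hence, for each fixed $p\ge1$,
$$Z_{i_{l+1}-1}=\mathbb E[u_{i_l-1}F_l]\ge\|u_{i_l-1}\|_{-2}\|F_l\|_{-2}\ge K^{-1}Z_{i_l-1}\|F_l\|_{2p}.$$
The relative density of $\xi_i$ under $P^V$ is $u_{i-1}G_iv_{i,L}/Z_L$, which is also tame. By Cauchy–Schwarz,
$$\|F_l\|_{p,V}\le KZ_{i_{l+1}-1}/Z_{i_l-1}.\tag{12}$$

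Next let $F=F(\xi_i)\ge0$. Let $U\ge0$ depend only on the states from time $i'-1$ onwards, where $i'\ge i+r+1$. The Markov property, Theorem A.1 ii) and duality give
$$\|\mathbb E^V[FU|X_{i-1}]\|_{2,V}\le\|F\|_{4,V}\|\mathbb E^V[U|X_i]\|_{4,V}\le K\|F\|_{4,V}\|\mathbb E^V[U|X_{i'-1}]\|_{2,V}.$$
Split $I$ into residue classes modulo $r+1$. Apply Hölder's inequality across the classes, and iterate the last display within each class. This yields
$$\mathbb E^V\prod_lF_l\le\prod_lK\|F_l\|_{4(r+1),V}.$$
By (12) the product telescopes, and $\Gamma_I(\varphi)\le K^{|I|}Z_L^2$.

Since $\Gamma_\emptyset(\varphi)=(\mathbb E\gamma^N(\varphi))^2$, we obtain for $N\ge KL$
$$\operatorname{Var}\big(\gamma^N(\varphi)/Z_L\big)\le(1+K/N)^L-1\le2KL/N.$$
Finally, because $0\le\varphi\le1$,
$$\big|\widehat\pi^N_{(n)}(\varphi)-\widehat\pi_{(n)}(\varphi)\big|\le\big|\gamma^N(\varphi)/Z_L-\widehat\pi_{(n)}(\varphi)\big|+\big|\gamma^N(1)/Z_L-1\big|.$$
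The MSE is therefore at most $8KL/N$. For $N<KL$ this bound is trivial. ∎
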